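\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\def\Pr{\mathrm{Pr}}
\def\E{\mathrm{E}}
\def\Hq{\bar H}
\def\Yt{\tilde Y}
\def\Gc{\mathcal G}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{When Interference-Assisted Secrecy Is Unbounded Under Channel Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper can protect a wireless message by interfering with an eavesdropper. With Gaussian codebooks the resulting secrecy rate saturates as the power grows, and the usual remedy is to align the signals to exactly known channel gains. This paper determines when saturation is unavoidable if only the receivers know the gains. The single-antenna Gaussian wiretap channel with a helping interferer is considered under independent and identically distributed fading, with nonzero gains whose log-magnitudes are integrable. It is shown that the secrecy capacity is bounded in the power if and only if the ratio of the interferer's gain to the transmitter's gain has the same distribution at both receivers. For static gains known only to lie in compact sets of nonzero values, it is bounded if and only if the two sets of possible ratios meet. The helper needs neither the message nor shared randomness, because superposition itself is made to perform rejection sampling on the two independent inputs. For real fading channels whose two ratios have bounded densities and are not rescalings of each other in distribution, the secrecy capacity is shown to be of order $\log\log P$ in the power $P$.
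\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless signal reaches every receiver in range, and it arrives added to every other signal on the air. The first fact exposes a message to eavesdropping, while the second allows a friendly node to hide it. In the \textit{wiretap channel with a helping interferer} (WT-HI) of Tang, Liu, Spasojevi\'{c} and Poor \cite{Tang08,Tang11}, this node knows nothing about the message and transmits independently of its sender. The model extends the wiretap channel \cite{Wyner,CK,LH}, and its coding scheme includes cooperative jamming \cite{Tekin} and noise forwarding \cite{Lai}.

Tang \textit{et al.} singled out the \textit{power-unconstrained secrecy rate}, which is the most that a given channel can deliver at any power. Their Gaussian codebooks give it a finite value. He and Yener \cite{HeYener} then showed that lattice codes remove this ceiling on every fully connected static channel that is not degraded in either direction. Xie and Ulukus \cite{Xie} found that there is $1/2$ secure degree of freedom for almost all gains. Alignment also removes the ceiling under fading \cite{Bassily}, and exact knowledge of the intended receiver's gains alone is enough \cite{Mukherjee}. Without such knowledge, it can be removed by exploiting unequal intersymbol interference \cite{Mutangana}.

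On a memoryless channel, however, the alignment schemes are tuned to exact values of the gains. The aligned image argument of Davoodi and Jafar \cite{DJ} shows that their degrees of freedom disappear once all gains are uncertain and have bounded densities. For isotropic Rayleigh fading with single-antenna receivers, the secrecy capacity saturates even if the transmitter has several antennas \cite{Lin}. These results suggest that the ceiling of \cite{Tang08} returns under channel uncertainty. They do not settle the matter, since a capacity with zero degrees of freedom may still be unbounded.

In this paper, we give a necessary and sufficient condition for the ceiling to exist. The model has single antennas and independent and identically distributed (i.i.d.) fading known only to the receivers, with nonzero gains whose log-magnitudes are integrable. Let $S_1$ and $S_2$ be the ratios of the interferer's gain to the transmitter's gain at the intended receiver and at the eavesdropper. We show that the power-unconstrained secrecy capacity is finite exactly when $S_1$ and $S_2$ have the same distribution. Any difference between the distributions, even one that seems to favor the eavesdropper, yields arbitrarily large secrecy rates. A parallel criterion holds for static gains in compact uncertainty sets. In particular, the symmetric channel of \cite{Tang08} has no ceiling under i.i.d.\ Rayleigh fading unless its cross gain is one. To our knowledge, no earlier scheme gives unbounded rates in this setting.

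The scheme has two parts. The first is a planar constellation whose projections lose entropy in a chosen interval of directions. It adapts the digit construction of Besicovitch sets \cite{Sawyer,Keich} and the second-moment estimate of C\'{o}rdoba \cite{Cordoba}. Two independent senders cannot transmit this constellation, because its coordinates are strongly dependent. The second part, which is the main contribution, removes this obstacle. Both senders make many independent guesses and encode them in one channel symbol. A receiver, whatever its gains, can locate a successful pair of guesses, but it sees that pair only through a noisy linear combination. The channel thus performs rejection sampling \cite{vN}, although neither sender learns which guess was accepted.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:result} states the main result. Section~\ref{sec:geo} constructs the planar constellation, and Section~\ref{sec:ach} realizes it with independent inputs. Section~\ref{sec:static} treats static gains. Section~\ref{sec:growth} finds the order of growth for a class of real fading channels. Section~\ref{sec:sym} applies the results to symmetric channels, and Section~\ref{sec:conclusions} concludes the paper.

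\section{System Model}\label{sec:model}

A transmitter ($X_1$) sends a uniformly distributed message $W$ to an intended receiver ($Y_1$). A helping interferer ($X_2$) and a passive eavesdropper ($Y_2$) share the medium. At time $k$, receiver $t\in\{1,2\}$ observes
\begin{equation}\label{channel}
Y_{t,k}=G_{t1,k}X_{1,k}+G_{t2,k}X_{2,k}+N_{t,k}.
\end{equation}
The signals are either all real or all complex. The noise is white and Gaussian, with unit variance per real dimension. The gain matrices $G_k$ are i.i.d.\ and independent of the message, the inputs and the noise. We assume only that
\begin{equation}\label{moment}
G_{tj}\neq0\ \text{a.s.},\qquad \E\bigl|\log|G_{tj}|\bigr|<\infty,\qquad t,j\in\{1,2\}.
\end{equation}
This allows constant nonzero gains, as well as Rayleigh, Rician and phase fading. The receivers know the gains, and the senders know only their distribution.

Both encoders may be stochastic, but $X_2^n$ is independent of $(W,X_1^n)$. The eavesdropper knows the codes. Each sender satisfies $\frac1n\sum_k\E|X_{j,k}|^2\le P$. A secrecy rate $R_s$ is achievable if, for every $\epsilon>0$ and all large $n$, some code with at least $2^{nR_s}$ messages has error probability at most $\epsilon$ and
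\begin{equation}
I(W;Y_2^n|G^n)\le n\epsilon .
\end{equation}
The supremum of such rates is $C_s(P)$. The \textit{power-unconstrained secrecy capacity} is $C_s^\infty=\sup_PC_s(P)$.

Put $S_t=G_{t2}/G_{t1}$ and $\sigma_t=1/|G_{t1}|$. Dividing (\ref{channel}) by $G_{t1}$, and absorbing a sign or phase into the noise, gives the equivalent outputs
\begin{equation}\label{normal}
\Yt_t=X_1+S_tX_2+\sigma_tN_t .
\end{equation}

Logarithms are to base 2, and $[B]=\{0,\dots,B-1\}$. The letter $Z$ denotes an independent standard real Gaussian variable, and $c$ denotes absolute constants. For a real random variable $X$ we write $\Hq(X)=H(\lfloor X\rfloor)$. Two standard tools will be needed.

\begin{lemma}\label{lem:code}
Let $V$ take finitely many values. Consider a family of memoryless channels $V\to Y_1$ and a family of memoryless channels $V\to Y_2$, where the receivers know which members are in effect. Every rate below
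\[
\inf I(V;Y_1)-\sup I(V;Y_2)
\]
is achieved by codes that are reliable and secret for all members at once.
\end{lemma}

\begin{IEEEproof}
For finite output alphabets, this is proved in \cite{CK} for one pair of channels, in \cite{Liang} for finite families, and in \cite{SL} for arbitrary families. General outputs are handled by degrading and upgrading, as in \cite{TV}. Triangulate the simplex of distributions of $V$. Let the intended receiver keep only the cell that contains its posterior. Split the eavesdropper's posterior into the vertices of its cell, preserving the mean. This defines a channel with finitely many outputs, of which the true channel is a degraded version. Entropy is uniformly continuous on the simplex, so a fine triangulation changes all the mutual informations by a uniformly small amount.
\end{IEEEproof}

\begin{lemma}\label{lem:ent}
Let $X$ and $X'$ be real, possibly dependent, with finite second moments, and let $\sigma>0$. Then

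a) $\Hq(X)\le\log(1+\sqrt{\E X^2})+c$;

b) $|\Hq(X+X')-\Hq(X)|\le\log(1+\sqrt{\E X'^2})+c$;

c) $|h(X+\sigma Z)-\Hq(X)|\le|\log\sigma|+c$.

d) Moreover, for $V$ in a fixed finite set, $I(V;\Omega)$ is uniformly continuous in the distribution of $(V,\Omega)$ under total variation, with a modulus that does not depend on the alphabet of $\Omega$.
\end{lemma}

\begin{IEEEproof}
An integer variable with second moment $\mu$ has entropy at most $\frac12\log(2\pi e(\mu+\frac1{12}))$. Applying this to $\lfloor X\rfloor$ and to $\lfloor X+X'\rfloor-\lfloor X\rfloor$ gives a) and b). For c), put $Y=X+\sigma Z$ and write
\[
h(Y)=\Hq(X)-H(\lfloor X\rfloor\,|\,Y)+h(Y\,|\,\lfloor X\rfloor).
\]
The conditional entropy $H(\lfloor X\rfloor\,|\,Y)$ lies between $0$ and $\log(1+\sigma)+c$. The last term lies between $\frac12\log(2\pi e\sigma^2)$ and $\frac12\log(2\pi e(1+\sigma^2))$. For d), couple two pairs so that they differ with probability $\delta$, and condition on whether they do. The two values of $H(V|\Omega)$ then differ by at most $\delta\log|\mathcal V|$ plus the binary entropy of $\delta$, and so do the two values of $H(V)$.
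\end{IEEEproof}

\section{Power-Unconstrained Secrecy Capacity}\label{sec:result}

Let $\pi$ range over single-letter distributions $p(v,x_1)p(x_2)$ in which $V$, $X_1$ and $X_2$ take finitely many values. In the complex case, an independent Gaussian variable may also be added to $X_1$.

\begin{theorem}\label{thm:main}
Consider the real or complex WT-HI (\ref{channel}) with i.i.d.\ fading that satisfies (\ref{moment}).

i) If $S_1$ and $S_2$ have the same distribution, then
\begin{equation}\label{ceiling}
C_s^\infty\le\kappa\left(\E\bigl|\log|G_{11}|\bigr|+\E\bigl|\log|G_{21}|\bigr|\right)<\infty,
\end{equation}
where $\kappa=1$ for real and $\kappa=2$ for complex channels.

ii) Otherwise $C_s^\infty=\infty$. More precisely,
\begin{equation}\label{single}
\sup_\pi\,\bigl\{I(V;Y_1|G)-I(V;Y_2|G)\bigr\}=\infty .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We prove i) here. Equation (\ref{single}) is proved in Sections~\ref{sec:geo} and~\ref{sec:ach}. It implies $C_s^\infty=\infty$ by Lemma~\ref{lem:code} with outputs $(Y_t,G)$, since each $\pi$ uses finite power.

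Given a receiver's own gains, the other gains are independent of the message and of that receiver's output. Hence $C_s(P)$ depends only on the two marginal channels, and we may couple the gains so that $S_1=S_2$. Let $\sigma_0=\min(\sigma_1,\sigma_2)$ and $\Yt_0=X_1+S_1X_2+\sigma_0N_0$. We may also couple the noises so that, given the gains, each $\Yt_t$ is $\Yt_0$ plus independent Gaussian noise. Then
\begin{align*}
&I(W;\Yt_1^n|G^n)-I(W;\Yt_2^n|G^n)\\
&\quad\le I(X_1^n,X_2^n;\Yt_0^n|\Yt_2^n,G^n)\\
&\quad=h(\Yt_0^n|G^n)-h(\Yt_2^n|G^n)+n\kappa\,\E\log(\sigma_2/\sigma_0)\\
&\quad\le n\kappa\,\E\log(\sigma_2/\sigma_0),
\end{align*}
because independent noise cannot decrease differential entropy. Fano's inequality now gives (\ref{ceiling}).
\end{IEEEproof}

\begin{remark}
The proof of i) does not use the independence of the inputs. Therefore, whenever two fully cooperating senders can achieve unbounded secrecy rates, so can a transmitter with an uninformed helper. By (\ref{single}), the helper only has to emit i.i.d.\ symbols, which the intended receiver treats as non-Gaussian noise.
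\end{remark}

\begin{remark}
With Gaussian inputs, each of $I(X_1;Y_t|G)$, $I(X_1;Y_t|X_2,G)$ and $I(X_1,X_2;Y_t|G)$ differs between the two receivers by an amount that is bounded in the powers. Hence the rate of \cite[Theorem~1]{Tang08} with Gaussian codebooks saturates under every fading distribution that satisfies (\ref{moment}).
\end{remark}

\section{Geometric Construction}\label{sec:geo}

Signals are real until Section~\ref{sec:complex}. By (\ref{normal}), a receiver with ratio $s$ sees a point $(u,v)$ of the plane through the projection $u+sv$. For a nonempty set $F\subset[B]^2$, let $(u,v)$ be uniform on $F$ and define
\[
H_F(s)=\Hq(u+sv).
\]

\begin{lemma}\label{lem:geo}
Let $T_1$ and $T_2$ be real random variables with different distributions. There are constants $\gamma>0$ and $C$ such that, for every integer $m\ge1$, some $F\subset[B]^2$ with $B\le C4^m$ satisfies
\begin{equation}\label{gap}
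\E H_F(T_1)-\E H_F(T_2)\ge\gamma\log m-C .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\theta$ be an independent uniform variable on $[-\eta,\eta]$. For some $\eta>0$, the variables $T_t'=T_t+\theta$ still have different distributions, since $T_t'\to T_t$ as $\eta\to0$. Their densities are at most $1/(2\eta)$. Some compact interval $J=[\tau_0,\tau_0+\lambda]$ is more likely under $T_2'$ than under $T_1'$. Let $J'$ be its $\delta$-neighborhood, with $\delta>0$ so small that
\[
\gamma=\Pr\{T_2'\in J\}-\Pr\{T_1'\in J'\}>0 .
\]

Let the slopes $\tau_i=\tau_0+\lambda\min(i,m)/m$ sweep through $J$. For independent uniform bits $\epsilon_1,\dots,\epsilon_{2m}$, put
\[
v=\sum_{i=1}^{2m}\epsilon_i2^{2m-i},\qquad
\psi(v)=-\sum_{i=1}^{2m}\tau_i\epsilon_i2^{2m-i}.
\]
The projection with ratio $s$ is
\begin{equation}\label{proj}
\psi(v)+sv=\sum_{i=1}^{2m}(s-\tau_i)\epsilon_i2^{2m-i}.
\end{equation}
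We estimate its entropy loss $\phi(s)=2m-\Hq(\psi(v)+sv)$, which is nonnegative.

\textit{Lower bound on the loss in $J$.}
For $s\in J$, choose $k\le m$ with $|s-\tau_k|\le\lambda/m$. The terms of (\ref{proj}) with $i>k$ have total magnitude at most
\[
\frac{\lambda}{m}2^{2m-k}\sum_{l\ge1}(l+1)2^{-l}=\frac{3\lambda}{m}2^{2m-k}.
\]
The sum of the other terms takes at most $2^k\le4^m/m$ values. Thus the integer part of (\ref{proj}) takes at most $(6\lambda+2)4^m/m$ values, and
\begin{equation}\label{lossE}
\E\phi(T_2')\ge\Pr\{T_2'\in J\}\log m-\log(6\lambda+2).
\end{equation}

\textit{Upper bound on the loss.}
Let $\nu(s)$ be $4^{-m}$ times the number of ordered pairs $(v,v')$ with
\begin{equation}\label{collide}
|\psi(v)-\psi(v')+s(v-v')|<1 .
\end{equation}
Shannon entropy is at least collision entropy, so $\phi\le\log\nu$. The pairs with $v=v'$ contribute $1$ to $\nu$.

Consider the pairs whose bits first differ at position $k$. Put $r=2^{2m-k}$ and $x=|v-v'|$, so that $1\le x<2r$. At most $2^kx$ of these pairs have a given $x$, and each satisfies (\ref{collide}) on an interval of length $2/x$. Hence each value of $(k,x)$ contributes at most $2/r$ to the integral of $\nu-1$. Summing over $x$ and $k$,
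\begin{equation}\label{all}
\int_{\mathbb R}(\nu(s)-1)\,ds\le8m .
\end{equation}
The same pairs satisfy $|\psi(v)-\psi(v')+\tau_k(v-v')|\le2r\lambda/m$. If (\ref{collide}) holds for some $s\notin J'$, it follows that $\delta x<1+2r\lambda/m$. Therefore
\begin{equation}\label{outside}
\int_{\mathbb R\setminus J'}(\nu-1)\le\sum_{k=1}^{2m}\frac{2}{r\delta}\Bigl(1+\frac{2r\lambda}{m}\Bigr)\le\frac{4+8\lambda}{\delta}.
\end{equation}
Let $w(s)$ equal $m$ on $J'$ and $1$ elsewhere. By (\ref{all}), (\ref{outside}) and the density bound, $\E[\nu(T_1')/w(T_1')]$ is bounded uniformly in $m$. Jensen's inequality gives
\begin{equation}\label{lossB}
\E\phi(T_1')\le\Pr\{T_1'\in J'\}\log m+O(1).
\end{equation}

By (\ref{lossE}) and (\ref{lossB}), some fixed $\theta\in[-\eta,\eta]$ satisfies
\[
\E\phi(T_2+\theta)-\E\phi(T_1+\theta)\ge\gamma\log m-O(1).
\]
Let $F$ consist of the points $(\lfloor\psi(v)+\theta v\rfloor,v)$, with the first coordinate shifted by an integer so that its minimum is zero. Then $B=O(4^m)$ suffices. By Lemma~\ref{lem:ent}b), $H_F(s)$ is within $c$ of $2m-\phi(s+\theta)$, which proves (\ref{gap}).
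\end{IEEEproof}

\section{Achievable Secrecy Rate}\label{sec:ach}

In the set $F$ just constructed, $u$ is a function of $v$. We now show that independent senders can nevertheless make every receiver observe a uniform point of $F$.

\subsection{Constellations with Marked Depths}

Let $u_0,\dots,u_{L-1}$ and $v_0,\dots,v_{L-1}$ be independent and uniform on $[B]$. The transmitter holds $V=(u_0,\dots,u_{L-1})$, and the helper holds the $v_j$. Fix binary \textit{marks}
\[
a_j=a_j(u_0,\dots,u_{j-1}),\qquad b_j=b_j(v_0,\dots,v_{j-1})
\]
for $0\le j\le L$, with $a_0=b_0=1$ and $a_L=b_L=0$. Define
\begin{align*}
K&=\max\{j:a_j=b_j=1\},\\
\Pi&=(K,u_0,\dots,u_{K-1},v_0,\dots,v_{K-1}),\\
Q_s&=u_K+sv_K+\sqrt{1+s^2}\,Z .
\end{align*}
Our aim is that a receiver with ratio $s$ should learn $(\Pi,Q_s)$ and nothing else about $V$. Each sender will use a tree-shaped constellation that is sparse at its marked depths. The sum of the two signals can be resolved down to a depth where both trees are sparse. Below the last such depth, it looks Gaussian.

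Let $M$ be a large integer and $d=2L+1$. For $0\le j\le L$, put
\[
n_j=M^{j(d-2a_j)},\quad n_j'=M^{j(d-2b_j)},\quad A_j=M^{(2d-3)(L-j)}.
\]
The ratios $n_j/n_{j-1}$ and $n_j'/n_{j-1}'$ are positive integer powers of $M$. Given $V$, the transmitter draws independent indices $r_j$, uniform on $[n_j/n_{j-1}]$. Its \textit{node} at depth $j$ is
\[
\alpha_j=(u_0,r_1,\dots,u_{j-1},r_j).
\]
The helper forms nodes $\beta_j$ in the same way from the $v_j$ and $n_j'$. Give all possible nodes of the two senders independent standard Gaussian labels $\xi_1(\alpha)$ and $\xi_2(\beta)$. The collection $\xi$ of labels is public and will later be fixed. The inputs are
\begin{equation}\label{inputs}
\begin{split}
X_1&=\sum_{j=0}^{L-1}A_j\bigl(u_j+\xi_1(\alpha_{j+1})\bigr),\\
X_2&=\sum_{j=0}^{L-1}A_j\bigl(v_j+\xi_2(\beta_{j+1})\bigr).
\end{split}
\end{equation}
For each value of $\xi$, this is a distribution $\pi$ of the kind allowed in Theorem~\ref{thm:main}.

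\begin{lemma}\label{lem:tree}
For every $s\ne0$ and $\sigma>0$, the output $Y=X_1+sX_2+\sigma N$, where $N$ is independent standard Gaussian noise, satisfies
\[
\lim_{M\to\infty}I(V;Y|\xi)=I(V;\Pi,Q_s).
\]
\end{lemma}

\begin{IEEEproof}
In the first two steps we condition on all the $u_j$ and $v_j$. These take finitely many values, and they fix the marks and $K$. The constants in $O(\cdot)$ may depend on $B$, $L$, $s$ and $\sigma$. The sparseness of the sum at depth $j$ is measured by
\begin{equation}\label{sparse}
e_j=\frac{A_0}{A_jn_jn_j'}=M^{j(2a_j+2b_j-3)}.
\end{equation}
Thus $e_j=M^j$ if $a_j=b_j=1$, and $e_j\le M^{-j}$ otherwise.

A pair $(\alpha,\beta)$ of nodes at depth $j$ determines the first $j$ terms of each sum in (\ref{inputs}). Let $\Sigma(\alpha,\beta)$ be their contribution to $X_1+sX_2$, and put
\[
Q'=\bigl(Y-\Sigma(\alpha_K,\beta_K)\bigr)/A_K .
\]
Averaged over $\xi$, the variable $Q'$ has a Gaussian density $q$ that does not depend on the indices. Since $K<L$, its mean tends to $u_K+sv_K$ and its variance tends to $1+s^2$.

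\textit{Step 1: The receiver can find $(K,\alpha_K,\beta_K)$.}
Call a pair $(\alpha,\beta)$ at depth $j$ \textit{marked} if the data it contains give $a_j=b_j=1$. Say that it \textit{passes} if
\[
|Y-\Sigma(\alpha,\beta)|\le\sqrt M A_j .
\]
The receiver selects a deepest marked pair that passes. The true pair at depth $K$ passes with probability tending to one, since $Q'$ is bounded in probability.

Fix the true indices, and consider a marked pair at depth $j$ other than $(\alpha_j,\beta_j)$. Let $i<j$ be the last depth at which both of its components agree with the true nodes. One component has a false node at depth $i+1$. The label of that node enters $Y-\Sigma(\alpha,\beta)$ with coefficient $-A_i$ or $-sA_i$, and it is independent of all other terms. So the pair passes with probability $O(\sqrt MA_j/A_i)$.

For each continuation of the data that is marked at depth $j$, the node $\alpha_i$ has $M^{j(d-2)}/n_i$ descendants at that depth. The same count, with $n_i'$, applies to $\beta_i$. There are thus at most $B^{2L}M^{2j(d-2)}/(n_in_i')$ pairs of the kind considered. The probability that one of them passes is
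\[
O\Bigl(\frac{\sqrt MA_jM^{2j(d-2)}}{A_in_in_i'}\Bigr)=O(M^{1/2-j}e_i)=O(M^{-1/2}),
\]
because $e_i\le M^i$. Summing over $i<j\le L$ shows that the selection is correct with probability tending to one.

\textit{Step 2: The remainder is nearly Gaussian even when $\xi$ is known.}
This is a soft-covering argument in the spirit of \cite{HV}. Fix $\alpha_K$ and $\beta_K$. Let $p_\xi$ be the density of $Q'$ given $\xi$, so that $\E p_\xi=q$.

Form two copies of $Q'$ with the same labels, but with independent noises and independent indices beyond depth $K$. Then $\E\int p_\xi^2$ is the density of their difference at zero. Let $i_1$ be the last depth at which the transmitter's two paths agree, and define $i_2$ likewise for the helper. A given pair $(i_1,i_2)$, with $K\le i_1,i_2\le L$, has probability at most $n_Kn_K'/(n_{i_1}n_{i_2}')$. Given the paths, the difference is a centered Gaussian variable with variance
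\[
\frac{2}{A_K^2}\Bigl(\sum_{j=i_1}^{L-1}A_j^2+s^2\sum_{j=i_2}^{L-1}A_j^2+\sigma^2\Bigr).
\]
Its density at zero is $O(A_K/A_i)$, where $i=\min(i_1,i_2)$. This includes $i=L$, since $A_L=1$. There are three cases.
\begin{itemize}
\item If $i_1=i_2=K$, the density at zero is exactly $\int q^2$.
\item The event $i=K<\max(i_1,i_2)$ has probability $O(1/M)$, and on it the density at zero is $O(1)$.
\item A pair with $i>K$ contributes $O(e_i/e_K)$. This is $O(1/M)$ by (\ref{sparse}), since no depth beyond $K$ is marked by both senders.
\end{itemize}
Hence $\E\int(p_\xi-q)^2=\E\int p_\xi^2-\int q^2=O(1/M)$. For every $y>0$,
\[
\tfrac12\|p_\xi-q\|_1=\int(q-p_\xi)^+\le\int_{|x|>y}q+\sqrt{2y}\,\|p_\xi-q\|_2 .
\]
Letting $M\to\infty$ and then $y\to\infty$ shows that $\E\|p_\xi-q\|_1\to0$, uniformly in $\alpha_K$ and $\beta_K$.

\textit{Step 3: Mutual information.}
Remove the conditioning and put $\Phi=(\xi,K,\alpha_K,\beta_K)$. The pair $(\xi,Y)$ is a function of $(\Phi,Q')$. By Step~1, it also determines $(\Phi,Q')$ with probability tending to one. By Step~2, the total variation distance between $(V,\Phi,Q')$ and $(V,\Phi,Q_s)$ tends to zero. The alphabet of $V$ does not depend on $M$, so Lemma~\ref{lem:ent}d) gives
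\[
I(V;Y|\xi)=I(V;\xi,Y)=I(V;\Phi,Q_s)+o(1).
\]
Finally, $\Phi$ consists of $\Pi$, the labels, and the first $K$ indices of each sender. The ranges of those indices are determined by $\Pi$. Given $\Pi$, the labels and indices are therefore independent of $(V,Q_s)$, and $I(V;\Phi,Q_s)=I(V;\Pi,Q_s)$.
\end{IEEEproof}

\subsection{Rejection Sampling}

Next we choose the marks so that the pair $(u_K,v_K)$ usually lies in a prescribed set.

\begin{lemma}\label{lem:reject}
Let $(u,v)$ be uniform on a nonempty set $F\subset[B]^2$, and put
\[
I_F(s)=I\bigl(u;\,u+sv+\sqrt{1+s^2}\,Z\bigr).
\]
There are an integer $L$ and marks such that, for all $s$,
\begin{equation}\label{reject}
\bigl|I(V;\Pi,Q_s)-I(V;\Pi)-I_F(s)\bigr|\le1 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $D\ge1$ so that $\epsilon=(1-|F|/B^2)^D$ satisfies $\epsilon\log B\le1$. List all words of length at most $D$ over the alphabet $[B]^2\setminus F$, in order of nondecreasing length. Number them $0,\dots,L-1$, and attach the guess $(u_j,v_j)$ to word $j$.

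Consider a walk that starts at the empty word. It stops if the guess at the current word lies in $F$, or if that word has length $D$. Otherwise it appends the guess to the word and continues.

Neither sender can follow this walk, but each can check its own half. Suppose that word $j$ is $(x_1,y_1)\cdots(x_l,y_l)$. Let $j_1<\dots<j_l$ be the numbers of its prefixes of lengths $0,\dots,l-1$, all of which are less than $j$. Set $a_j=1$ if $u_{j_i}=x_i$ for all $i$, and set $b_j=1$ if $v_{j_i}=y_i$ for all $i$. All other marks are zero. Then $a_j=b_j=1$ exactly when the walk visits word $j$. Hence $K$ is the word at which the walk stops.

Whether word $j$ is visited depends only on guesses with numbers less than $j$. If it is visited and is shorter than $D$, then $K=j$ exactly when $(u_j,v_j)\in F$. So, given a value of $\Pi$ whose final word is shorter than $D$, the pair $(u_K,v_K)$ is uniform on $F$. The earlier guesses are known, and the later guesses are independent of this pair. The conditional mutual information between $V$ and $Q_s$ is then $I_F(s)$.

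The remaining values of $\Pi$ have total probability $\epsilon$. For them, the conditional mutual information lies in $[0,\log B]$, as does $I_F(s)$. This proves (\ref{reject}).
\end{IEEEproof}

\subsection{Real Channels}

\begin{IEEEproof}[Proof of (\ref{single}) for real channels]
With $\rho=\sqrt{1+s^2}$,
\[
I_F(s)=h(u+sv+\rho Z)-\log|s|-h\bigl(v+\tfrac{\rho}{|s|}Z\,\big|\,u\bigr).
\]
Applying Lemma~\ref{lem:ent}c) to both differential entropies gives
\begin{equation}\label{IF}
\bigl|I_F(s)-H_F(s)+H(v|u)\bigr|\le c\bigl(1+\bigl|\log|s|\bigr|\bigr).
\end{equation}
By (\ref{moment}), the right side has finite mean at $s=S_1$ and at $s=S_2$.

Take $F$ from Lemma~\ref{lem:geo} with $T_t=S_t$, and take the marks from Lemma~\ref{lem:reject}. For every value of the gains, the mutual information in Lemma~\ref{lem:tree} is at most $L\log B$, so its limit may be averaged over the gains. The terms $I(V;\Pi)$ in (\ref{reject}) and $H(v|u)$ in (\ref{IF}) are the same for both receivers. Therefore
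\begin{multline*}
\lim_{M\to\infty}\bigl\{I(V;Y_1|G,\xi)-I(V;Y_2|G,\xi)\bigr\}\\
\ge\E I_F(S_1)-\E I_F(S_2)-2\ge\gamma\log m-C',
\end{multline*}
where $C'$ does not depend on $m$. Choose $m$ large, then $M$ large, and then a value of $\xi$ for which the difference is at least its average. This gives distributions $\pi$ with an arbitrarily large difference.
\end{IEEEproof}

\subsection{Complex Channels}\label{sec:complex}

\begin{IEEEproof}[Proof of (\ref{single}) for complex channels]
The characteristic functions of $S_1$ and $S_2$ differ on an open subset of the plane. Hence the variables $T_t=\mathrm{Re}(e^{\mathrm i\omega}S_t)$ have different distributions for a nonempty open set of angles $\omega$. Since $\log|\cos\omega|$ is integrable over a period, Fubini's theorem gives $\E\bigl|\log|T_t|\bigr|<\infty$ for almost every $\omega$. Fix an angle with both properties.

Take finite real inputs $X_1'$ and $X_2'$. Let the helper send $e^{\mathrm i\omega}X_2'$, and let the transmitter send $X_1'+\mathrm i\,\Xi$, where $\Xi$ is an independent real Gaussian variable. The real parts of (\ref{normal}) form a real WT-HI that satisfies (\ref{moment}) and has ratios $T_1$ and $T_2$. The real case of (\ref{single}) applies to it. The imaginary part adds at most $I(X_2';\mathrm{Im}\,\Yt_2|G)$ to the eavesdropper's information. Since $X_2'$ takes finitely many values, bounded convergence shows that this tends to zero as the variance of $\Xi$ grows. The proof of Theorem~\ref{thm:main} is complete.
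\end{IEEEproof}

\section{Static Channels with Unknown Gains}\label{sec:static}

Now let the gains stay fixed during the whole transmission, as in \cite{Tang08}. The senders know only that $(G_{t1},G_{t2})\in\Gc_t$ for $t=1,2$. One code must be reliable for every point of $\Gc_1$ and secret for every point of $\Gc_2$.

\begin{theorem}\label{thm:static}
Let $\Gc_1$ and $\Gc_2$ be nonempty compact sets of pairs of nonzero real or complex gains. Put $\mathcal S_t=\{g_2/g_1:(g_1,g_2)\in\Gc_t\}$. The power-unconstrained secrecy capacity is infinite if and only if $\mathcal S_1\cap\mathcal S_2=\emptyset$.
\end{theorem}

\begin{IEEEproof}
If the sets meet, apply Theorem~\ref{thm:main}i) to constant gains with a common ratio.

Suppose that they are disjoint. Each $\pi$ defines a function $f_\pi=I(V;Y_1)-I(V;Y_2)$ on $\Gc_1\times\Gc_2$, which is continuous by Lemma~\ref{lem:ent}d). Fix $R$. We claim that some finite convex combination of these functions has minimum greater than $R$.

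If not, the Hahn--Banach theorem separates their convex hull from the open convex set $\{f:\min f>R\}$ of continuous functions. The separating functional is bounded below on that set, so it is positive. After normalization it is a probability measure $\mu$ on $\Gc_1\times\Gc_2$, with $\int f_\pi\,d\mu\le R$ for every $\pi$. Regard $\mu$ as a fading distribution. It satisfies (\ref{moment}), and its two ratios have disjoint supports. This contradicts (\ref{single}).

The weights in the combination may be taken rational. Use the corresponding distributions independently, in those proportions, within one block. Lemma~\ref{lem:code}, applied to such blocks, shows that $R$ is achievable with finite power.
\end{IEEEproof}

\section{Growth with the Power}\label{sec:growth}

The scheme of Section~\ref{sec:ach} needs extremely large power. When the two distributions differ in shape, and not merely in scale, a simpler scheme attains the best order of growth that bounded densities allow.

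\begin{theorem}\label{thm:growth}
Consider the real WT-HI with i.i.d.\ fading that satisfies (\ref{moment}), and let $P\to\infty$.

i) If $S_1$ is not distributed as $\lambda S_2$ for any real $\lambda$, then $C_s(P)\ge\gamma'\log\log P-O(1)$ for some $\gamma'>0$.

ii) If $S_1$ and $S_2$ have bounded densities, then $C_s(P)\le2\log\log P+O(1)$.

Under both conditions, $C_s(P)=\Theta(\log\log P)$.
\end{theorem}

\begin{IEEEproof}[Proof of i)]
Let $S_{t,k}$ be the ratio at time $k$. There are $\ell\ge2$ and real numbers $c_3,\dots,c_\ell$ such that
\[
T_t=\Bigl(S_{t,1}+\sum_{k=3}^{\ell}c_kS_{t,k}\Bigr)\Big/S_{t,2}
\]
has different distributions for $t=1$ and $t=2$. Otherwise, by scaling, continuity and the Cram\'{e}r--Wold theorem, the sequence $(S_{t,k}/S_{t,2})_{k\ne2}$ would have the same distribution for both $t$. Its empirical distribution converges almost surely to a nonzero rescaling of the distribution of $S_t$. Some rescalings of $S_1$ and $S_2$ would then have the same distribution, contrary to the assumption.

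Take $F$ from Lemma~\ref{lem:geo} for these $T_t$, and let $V=(u,v)$ be uniform on $F$. We use artificial noise \cite{Goel} at both senders. Let $\Xi_2,\dots,\Xi_\ell$ be independent centered Gaussian variables with variance $B^2$. The helper repeats $\Xi_2$ in $\ell$ channel uses, while the transmitter sends
\[
u-\sum_{k=3}^{\ell}c_k\Xi_k,\quad -v,\quad \Xi_3,\ \dots,\ \Xi_\ell .
\]
Fix the gains and drop the receiver index, so that subscripts denote time. All the artificial noise cancels in
\[
Y^*=\Yt_1-T\Yt_2+\sum_{k\ge3}c_k\Yt_k=u+Tv+\rho N^*,
\]
where $N^*$ is standard Gaussian and independent of $V$, and $\rho^2=\sigma_1^2+T^2\sigma_2^2+\sum_{k\ge3}c_k^2\sigma_k^2$. By Lemma~\ref{lem:ent}c),
\[
I(V;\Yt^\ell)\ge I(V;Y^*)\ge H_F(T)-2|\log\rho|-c .
\]
Replacing $\Yt_1$ by $Y^*$ is a linear map of determinant one. Hence
\begin{align*}
h(\Yt^\ell)&\le H_F(T)+|\log\rho|+(\ell-1)\log B\\
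&\quad+\sum_{k\ge2}\log(1+|S_k|+\sigma_k)+c\ell,\\
h(\Yt^\ell|V)&\ge h(\Yt^\ell|V,N_2,\dots,N_\ell)\\
&\ge(\ell-1)\log B+\log(\sigma_1|S_2|).
\end{align*}
The last step holds because, under this conditioning, $(Y^*,\Yt_2,\dots,\Yt_\ell)$ is a triangular affine image of $(N_1,\Xi_2,\dots,\Xi_\ell)$.

Thus $I(V;\Yt^\ell)$ equals $H_F(T)$ up to an error whose bound is independent of $m$ and, by (\ref{moment}), integrable. By (\ref{gap}) and Lemma~\ref{lem:code}, the rate $(\gamma/\ell)\log m-O(1)$ is achievable. The power is $O(16^m)$, which gives i) with $\gamma'=\gamma/\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of ii)]
This is the aligned image argument of \cite{DJ}, adapted to gains that need not be bounded. Let $X=(X_1,X_2)$ have any joint distribution with $\E(X_1^2+X_2^2)=p$. Let $T$ be an independent copy of $S_1$ or $S_2$, with density at most $f_0$. Fix $s$, and put
\[
A=\lfloor X_1+sX_2\rfloor,\qquad A'=\lfloor X_1+TX_2\rfloor .
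\]
Write $X=x(A,\Omega)$, with $A$, $\Omega$ and $T$ independent. Then
\begin{equation}\label{ais}
H(A)-H(A'|T)\le H(A|A',T,\Omega).
\end{equation}
Put $\mu=2+\E A^2$. Let $\nu$ count the values $a$ of $A$ with $|a|\le\mu$ for which $x(a,\Omega)$ produces the observed $A'$.

Fix $\Omega$ and two values with $|a-\tilde a|\ge3$, and let $\Delta$ be the difference between the second coordinates of their inputs. If they produce the same $A'$, then $|T-s|\,|\Delta|>|a-\tilde a|-2$, and $T$ lies in a fixed interval of length $2/|\Delta|$. So this pair contributes at most $2f_0/(|a-\tilde a|-2)$ to the mean of $\nu/(1+|T-s|)$ given $A=\tilde a$. Summing the harmonic series and using Jensen's inequality,
\[
\E\log(1+\nu)\le\E\log(1+|T-s|)+\log\log\mu+O(1).
\]
The event $|A|>\mu$ has probability $\epsilon\le1/\mu$. By Lemma~\ref{lem:ent}a), it contributes at most $\epsilon(\log(1+1/\epsilon)+c)=O(1)$ to the right side of (\ref{ais}), and identifying the event costs at most one bit. Since $\mu\le4+2(1+s^2)p$, we obtain
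\[
H(A)-H(A'|T)\le\log\log(4+p)+O\bigl(1+\log(1+|s|)\bigr).
\]
Average $s$ over the other ratio and apply Lemma~\ref{lem:ent}c). Uniformly over all input distributions,
\begin{equation}\label{diff}
\bigl|h(\Yt_1|G)-h(\Yt_2|G)\bigr|\le\log\log(4+p)+O(1).
\end{equation}

For a code of length $n$, let $U_k$ consist of the intended receiver's outputs before time $k$, the eavesdropper's outputs after time $k$, and all gains except $G_k$. Telescoping gives
\begin{multline*}
I(W;\Yt_1^n|G^n)-I(W;\Yt_2^n|G^n)\\
=\sum_k\bigl[I(W;\Yt_{1,k}|U_k,G_k)-I(W;\Yt_{2,k}|U_k,G_k)\bigr].
\end{multline*}
Apply (\ref{diff}) to each term, once given $U_k$ and once given $(U_k,W)$. By concavity in $p$, the sum is at most $n(2\log\log(4+2P)+O(1))$. Fano's inequality completes the proof.
\end{IEEEproof}

\section{Symmetric Gaussian Channels}\label{sec:sym}

We return to the symmetric channel of \cite{Tang08}, with cross gain $a>0$, and multiply each link by a factor $H_{tj}$ that the senders do not know:
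\begin{equation}\label{sym}
\begin{split}
Y_1&=H_{11}X_1+\sqrt a\,H_{12}X_2+N_1,\\
Y_2&=\sqrt a\,H_{21}X_1+H_{22}X_2+N_2 .
\end{split}
\end{equation}
For real signals and $H_{tj}=1$, the power-unconstrained rate in \cite[Theorem~4]{Tang08} is $\frac12\log a$ when $a\ge1$, and $\log(1/a)$ when $a<1$.

\begin{corollary}
Let the $H_{tj}$ be i.i.d.\ over links and time, and let them satisfy (\ref{moment}). Then $C_s^\infty=\infty$ if $a\ne1$, and $C_s^\infty=0$ if $a=1$.
\end{corollary}

\begin{IEEEproof}
We have $\E\log|S_1|-\E\log|S_2|=\log a$, so Theorem~\ref{thm:main}ii) applies when $a\ne1$. When $a=1$, the two receivers have the same marginal channel.
\end{IEEEproof}

\begin{corollary}
Let the $H_{tj}$ be static, and suppose that the senders know only that $1/\varrho\le|H_{tj}|\le\varrho$, where $\varrho\ge1$. The power-unconstrained secrecy capacity is infinite if and only if $\max(a,1/a)>\varrho^4$.
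\end{corollary}

\begin{IEEEproof}
The sets $\mathcal S_1$ and $\mathcal S_2$ consist of all numbers whose magnitudes are within a factor $\varrho^2$ of $\sqrt a$ and of $1/\sqrt a$, respectively. Apply Theorem~\ref{thm:static}.
\end{IEEEproof}

\begin{remark}
For $a=2$ and $a=1/2$, the rates of \cite{Tang08} stop at $1/2$ bit and $1$ bit, even with exactly known gains. In both cases the secrecy capacity remains unbounded when every magnitude is uncertain by $\pm1.5$~dB and every sign or phase is unknown.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have determined when an independent interferer makes the secrecy capacity of a single-antenna Gaussian wiretap channel unbounded, for i.i.d.\ fading satisfying (\ref{moment}) and for compact sets of nonzero static gains. Exact knowledge of the gains is not needed. It is necessary and sufficient that the two ratios of gains have different distributions in the first case, and disjoint ranges in the second.

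These results concern limits, and the powers used in the proofs are far beyond practical values. Two questions remain open. One is the exact value of $C_s^\infty$ when it is finite. The other is the order of growth when the two ratios differ only by a rescaling, as in (\ref{sym}) with Rayleigh fading. In that case we have proved that the capacity is unbounded, but not that it grows as fast as $\log\log P$.

\end{document}
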